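# Phase Transition of Regret for Logistic Regression with Singular Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online logistic regression, a learner predicts $T$ binary labels and competes, under logarithmic loss, with all $d$-dimensional weight vectors of norm at most $R$. For features drawn uniformly from the unit sphere, the fixed design minimax regret is known to reach $(d-1)\log T$, to first order, once $R$ is of order about $T$. We ask how far this lower bound extends to other feature distributions. We fix $d\ge3$, take $R=T^\alpha$, and consider i.i.d. unit features whose law gives no mass to any hyperplane. If the law has Hausdorff dimension at least one, the regret is $\frac d2\log T+\frac{d-2}2\log\min\{R,T\}+o(\log T)$. Dimension one cannot be lowered. If the dimension of the law and the upper box dimension of its support both equal $s\in(0,1)$, the same formula holds with $R^s$ in place of $R$, so the transition moves to $R=T^{1/s}$. We also construct laws that realize a large class of prescribed phase diagrams, including smooth ones and ones with infinitely many transitions. The proofs combine two inequalities for the Shtarkov sum of a deterministic design with the radial projection theorem of Orponen, Shmerkin and Wang.

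**Keywords:** Online learning, minimax regret, Shtarkov sum, Hausdorff dimension, radial projections

## 1. Introduction

The regret of logistic regression does not grow indefinitely with the norm of the competing weights when the features are known in advance. Drmota et al. (2026a) exhibited a phase transition for uniformly distributed features: weights of norm about $T$ already force the learner to pay for the roughly $T^{d-1}$ label sequences that a hyperplane can split. The number of these sequences is the same for all features in general position, so one might expect the transition to be equally universal. We show that it is universal for feature laws of dimension at least one, and that below dimension one both its location and its shape can change.

We first describe the game. The learner is given unit vectors $x^T=(x_1,\dots,x_T)$ in $\mathbb R^d$. In round $t$ it announces a distribution on $\{0,1\}$, sees a label $y_t$, and pays minus the logarithm of the probability it gave to that label. The expert with weight $w$ gives the label $1$ probability $p(\langle w,x_t\rangle)$, where $p(z)=1/(1+e^{-z})$. It therefore gives $y=(y_1,\dots,y_T)$ the probability

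$$P_w(y)=\prod_{t=1}^T\frac{e^{y_t\langle w,x_t\rangle}}{1+e^{\langle w,x_t\rangle}}.$$

The *regret* is the learner's total loss minus that of the best expert with $\|w\|\le R$. By Shtarkov (1987), its minimax value is

$$r^R(x^T)=\log S^R(x^T),\qquad S^R(x^T)=\sum_{y\in\{0,1\}^T}\ \sup_{\|w\|\le R}P_w(y).$$

We call $S^R$ the *Shtarkov sum*.

Now let the features be i.i.d. with law $\mu$ on the unit sphere. We call $\mu$ *nondegenerate* if it vanishes on every hyperplane through the origin. Equivalently, the features are almost surely in *general position*: any $d$ of them are linearly independent. We write $\dim\mu$ for the least Hausdorff dimension of a Borel set of full measure. The *phase diagram* of $\mu$ is the function

$$\beta_\mu(\alpha)=\lim_{T\to\infty}\frac{\mathbf E\,[r^{T^\alpha}(x^T)]}{\log T},\qquad \alpha>0,$$

when the limit exists. The dimension $d\ge3$ is fixed throughout.

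### 1.1. Related Work

Regret bounds for logistic regression that grow logarithmically in $R$ and $T$ appear in Foster et al. (2018) and Shamir (2020). For a known design, Drmota et al. (2024) and Qian et al. (2024) obtained bounds of order $d\log T$ for every $R$. Chardon et al. (2026) sharpened these to $S^\infty(x^T)\le\sum_{j\le d}\binom Tj$.

The dependence on large $R$ has been studied for uniform features. For the uniform law on the sphere and $R\ge cT\log T$, Drmota et al. (2026a) placed the coefficient of $\log T$ between $d-1$ and $d+1$. They conjectured that it is linear in $\alpha$ for $\alpha<1$. For the uniform law on the ball and $R=O(T/\log^{4.5}T)$, Drmota et al. (2026b) then proved that the average regret is $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$. Both analyses use the explicit rotation invariant density. These two papers are the closest to ours, and we know of no earlier determination of the phase diagram for nondegenerate singular laws.

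Our geometric input is due to Orponen et al. (2024). They showed that typical lines spanned by a planar fractal measure have neighborhoods of small mass, and deduced a continuum version of Beck's theorem. Bright et al. (2025) extended this to hyperplanes. Lemma 3 below is a variant of their result, and we claim no novelty for it. The proof of Lemma 4 uses the classical tiling of a zonotope by parallelepipeds (Shephard, 1974). It sums over bases in a way reminiscent of the theory of regression quantiles (Koenker and Bassett, 1978).

### 1.2. Summary of Contributions

Our main results are Theorems 7 and 8, which can be summarized as follows.

**Theorem 1 (Informal)** *Let $d\ge3$, and consider nondegenerate laws $\mu$ on the unit sphere.*

(i) *If $\dim\mu\ge1$, then $\beta_\mu(\alpha)=\frac d2+\frac{d-2}2\min\{\alpha,1\}$.*

(ii) *If $\dim\mu=s\in(0,1)$ and the support of $\mu$ has upper box dimension $s$, then $\beta_\mu(\alpha)=\frac d2+\frac{d-2}2\min\{s\alpha,1\}$.*

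(iii) *Let $g$ take values in $[0,1]$. If $g$ is nondecreasing, and $g(\alpha)/\alpha$ is nonincreasing and constant on $(0,1]$, then some $\mu$ has $\beta_\mu=\frac d2+\frac{d-2}2g$.*

By (i), a nondegenerate law with a density along a smooth curve has the same phase diagram as the uniform law on the whole sphere. In particular, at polynomial radii $R\ge T$ the coefficient $d-1$ in the lower bound of Drmota et al. (2026a) cannot be improved. By (ii), that bound fails for a middle-thirds Cantor set on the moment curve, where the transition occurs at $R=T^{\log3/\log2}$. By (iii), general position alone does not guarantee a single transition, or any transition at a polynomial radius.

We derive these statements from bounds on deterministic designs. The lower bound (Theorem 5) counts features near the hyperplanes spanned by other features. The upper bound (Theorem 6) uses the Rényi entropy of order $1/2$ of the features at resolution $1/R$.

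## 2. Main Results

We begin with the geometry of spanned hyperplanes, then give the lower and upper bounds, and finally state the main theorems. The longer proofs are in Section 3.

We assume $T\ge d$ and $1\le R<\infty$, and set
$$L=4\log(TR)\ge4.$$
Constants $c,C>0$ depend only on $d$ unless a subscript says otherwise. The function $\log P_w(y)$ is concave in $w$, with Hessian $-\sum_tp'(\langle w,x_t\rangle)x_tx_t^\top$. We use the bounds $p'(z)\le e^{-|z|}$ and $|(\log p')'|\le1$.

Note that $S^R\ge1$. Also, *deleting features cannot increase $S^R$*, because
$$\sum_{y_T}\sup_wP_w(y_1,\dots,y_T)\ge\sup_wP_w(y_1,\dots,y_{T-1}).$$

**Spanned Hyperplanes.** For $J\subset[T]$, let $V_J$ be the span of $\{x_i:i\in J\}$. A set $J$ of size $d-1$ is *$K$-regular* if $\operatorname{dist}(x_i,V_{J\setminus i})\ge1/K$ for all $i\in J$. Put

$$\delta_J(t)=\operatorname{dist}(x_t,V_J),\qquad N_J(\delta)=|\{t:\delta_J(t)\le\delta\}|.$$

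Suppose $V_J$ is a hyperplane. The hyperplanes containing $V_{J\setminus i}$ form a *pencil*, which is a circle under the angle metric. Let $\theta_{J,i}(x)\in[0,\pi/2]$ be the angle between $V_J$ and the member of this pencil through $x$. We set $\theta_{J,i}(x)=\infty$ if $x\in V_{J\setminus i}$.

**Lemma 2** *If $J$ is $K$-regular, then every unit vector $x$ satisfies*
$$\operatorname{dist}(x,V_J)\le\min_{i\in J}\theta_{J,i}(x)\le2dK\operatorname{dist}(x,V_J).$$

**Proof** For $x\notin V_{J\setminus i}$ we have $\operatorname{dist}(x,V_J)=\operatorname{dist}(x,V_{J\setminus i})\sin\theta_{J,i}(x)$. This gives the first inequality.

For the second, write $x=\sum_{i\in J}c_ix_i+bu$, where $u$ is a unit normal of $V_J$. One of these $d$ coefficients has modulus at least $1/d$. Since $\operatorname{dist}(x,V_{J\setminus i})^2\ge c_i^2/K^2+b^2$, some $i$ has $\operatorname{dist}(x,V_{J\setminus i})\ge1/(dK)$. Now use $\theta\le2\sin\theta$. ■

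Call a law *$s$-spread* if it vanishes on all hyperplanes through the origin and on all Borel sets of Hausdorff dimension less than $s$. In Appendix A we derive the following lemma from Orponen et al. (2024).

**Lemma 3** *Let $0<\sigma<s\le1$ and let $\mu$ be $s$-spread. For $\mu^{d-1}$-almost every $(x_1,\dots,x_{d-1})$, the span $V$ of these vectors satisfies*
$$\mu\{x:\operatorname{dist}(x,V)\le\delta\}\le\delta^\sigma\quad\text{for all sufficiently small }\delta.$$

**Lower Bound for Shtarkov Sum.** The next lemma assigns a share of the Shtarkov sum to each basis formed by a regular set and one more feature. It allows repeated features, and is proved in Section 3.1.

**Lemma 4** *For any unit vectors $x_1,\dots,x_T$ and any $K\ge1$,*
$$S^R(x^T)\ge c_K\sum_{(J,j)}\ \prod_{i\in J\cup\{j\}}M_i(J,j)^{-1/2}.$$
*The sum is over pairs with $J$ $K$-regular and $\delta_J(j)\ge3/R$. With $B=J\cup\{j\}$,*
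$$M_i(J,j)=\sum_{t:\ x_t\notin V_{B\setminus i}}\exp\Big(-\frac{\delta_J(t)}{4\delta_J(j)}\Big).$$

It follows that the regret is large whenever typical spanned hyperplanes pass near few features.

**Theorem 5** *Let $x^T$ consist of unit vectors in general position, and let $1\le m\le T/2$. Suppose that at least half of the $(d-1)$-subsets $J$ of $[T]$ are $K$-regular and satisfy $N_J(3/R)\le m$. Then*
$$S^R(x^T)\ge c_K\,L^{-d}\,T^{d-1}\,m^{1-d/2}.$$

**Proof** We first show that $N_J$ has no large jumps for many $J$.

Consider $n$ points on a circle, and let $n_\theta(\delta)$ count those within distance $\delta$ of $\theta$. For $\Gamma\ge1$, with both sums over the given points,

$$\sum_\theta\frac{n_\theta(\Gamma\delta)}{n_\theta(\delta)}=\sum_{\theta'}\ \sum_{\theta:\,|\theta-\theta'|\le\Gamma\delta}\frac1{n_\theta(\delta)}\le3\Gamma n.\tag{1}$$

Indeed, the range of the inner sum splits into at most $3\Gamma$ arcs of length at most $\delta$, and each arc contributes at most $1$.

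Let $N_{J,i}(\delta)=|\{t:\theta_{J,i}(x_t)\le\delta\}|$ and $\Gamma=4dKL$. Consider the scales $\Delta_k=3\cdot2^k/R$, from $k=0$ up to the first $k$ with $\Delta_k\ge1$. There are at most $L$ of them. Apply (1) in the pencil of each $(d-2)$-subset. It shows that the average over $J$ of
$$\sum_k\sum_{i\in J}\frac{N_{J,i}(\Gamma\Delta_k)}{N_{J,i}(\Delta_k)}$$
is at most $3dL\Gamma$. By Markov's inequality, at least a quarter of all $J$ satisfy the hypothesis and have this sum at most $12dL\Gamma$. For such a $J$, Lemma 2 gives

$$N_J(2L\Delta_k)\le\sum_{i\in J}N_{J,i}(\Gamma\Delta_k)\le C_KL^2N_J(\Delta_k)\tag{2}$$

at each of these scales.

Let $k$ be the least index with $N_J(\Delta_k)\ge2m$. It exists because $2m\le T$, and $k\ge1$ because $N_J(\Delta_0)\le m$. By (2) at scale $k-1$, we have $N_J(L\Delta_k)\le C_KL^2m$.

At least $m$ indices $j$ satisfy $3/R<\delta_J(j)\le\Delta_k$. For each of them and each $i$,
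$$M_i(J,j)\le N_J(L\Delta_k)+Te^{-L/4}\le C_KL^2m.$$
Lemma 4 now gives $S^R\ge c_KT^{d-1}m\,(L^2m)^{-d/2}$. ■

**Lower Bound for Average Minimax Regret.** Let $\mu$ be nondegenerate with $\dim\mu>0$, and let $R=T^\alpha$. Fix $0<\sigma<s<\min\{\dim\mu,1\}$.

There is a Borel set $E$ of positive measure such that $\mu$ conditioned on $E$ is $s$-spread (see Appendix A). With probability tending to one, at least $T'=\lfloor\mu(E)T/2\rfloor$ features fall in $E$. We may keep the first $T'$ of these and delete all others. Since $\log T'\sim\log T$ and $R\ge(T')^\alpha$, it suffices to treat the case where $\mu$ itself is $s$-spread.

Fix $0<\varepsilon<\min\{1,\alpha\sigma\}$ and put $m=T^\varepsilon\max\{1,TR^{-\sigma}\}$. Then $m\le T/2$ for large $T$. Fix $J$ and condition on its features. By Lemma 3, with probability $1-o(1)$ the conditional mean of $N_J(3/R)$ is at most $d+3TR^{-\sigma}$. Hence $\mathbf P(N_J(3/R)>m)\to0$.

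Let $\pi_K$ be the probability that $J$ is not $K$-regular. Nondegeneracy gives $\pi_K\to0$ as $K\to\infty$. By Markov's inequality, the hypothesis of Theorem 5 fails with probability at most $2\pi_K+o(1)$. When it holds,
$$r^R(x^T)\ge(d-1)\log T-\tfrac{d-2}2\log m-o(\log T).$$

We now let $K\to\infty$, $\varepsilon\to0$ and $\sigma\to\min\{\dim\mu,1\}$. This shows that for every $\eta>0$, with probability tending to one,

$$\frac{r^R(x^T)}{\log T}\ge\frac d2+\frac{d-2}2\min\{1,\alpha,\alpha\dim\mu\}-\eta.\tag{3}$$

Since $r^R\ge0$, the same asymptotic lower bound holds for the mean.

**Upper Bound for Shtarkov Sum.** Define
$$\Lambda_R(x^T)=\min\sum_I\sqrt{|I|},$$
where the minimum is over partitions of $[T]$ into groups $I$ such that each set $\{x_t:t\in I\}$ has diameter at most $1/R$. Then $\sqrt T\le\Lambda_R\le T$. The quantity $H_R=2\log(\Lambda_R/\sqrt T)$ is the least Rényi entropy of order $1/2$ of the proportions $|I|/T$. It is at most the logarithm of the number of groups in any such partition.

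**Theorem 6** *For any unit vectors $x_1,\dots,x_T$,*
$$S^R(x^T)\le C\,L^{d+3}\,T\,\min\{\Lambda_R,\sqrt{TR}\}^{d-2}.$$
*Consequently,*
$$r^R(x^T)\le\tfrac d2\log T+\tfrac{d-2}2\min\{H_R,\log R\}+O(\log L).$$

The proof, in Section 3.2, replaces the weight space by slices of lower dimension. Up to logarithms, the first two dimensions together cost a factor $T$, and each further dimension costs $\min\{\Lambda_R,\sqrt{TR}\}$.

**Summary of Main Theorems.** The two bounds match for a large class of laws.

**Theorem 7** *Let $d\ge3$ and $\alpha,s>0$. Let $\mu$ be a nondegenerate law on the unit sphere of $\mathbb R^d$ with $\dim\mu\ge s$. Then*
$$\liminf_{T\to\infty}\frac{\mathbf E\,[r^{T^\alpha}(x^T)]}{\log T}\ge\frac d2+\frac{d-2}2\min\{1,\alpha,s\alpha\}.$$
*Suppose in addition that $s\ge1$, or that the support of $\mu$ has upper box dimension at most $s$. Then $r^{T^\alpha}(x^T)/\log T$ converges to the right-hand side in probability and in mean.*

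**Proof** The lower bound is (3). For the upper bound we use Theorem 6. We always have $H_R\le\log T$, which settles the case $s\ge1$. Under the box dimension hypothesis, the support is covered by $R^{s+o(1)}$ sets of diameter $1/R$, so also $H_R\le(s+o(1))\log R$. These upper bounds hold almost surely, and together with (3) they give both kinds of convergence. ■

For examples, consider the normalized moment curve
$$\gamma(\tau)=\frac{(1,\tau,\dots,\tau^{d-1})}{\|(1,\tau,\dots,\tau^{d-1})\|},\qquad 0\le\tau\le2d.$$
A hyperplane through the origin meets it in at most $d-1$ points, so the image under $\gamma$ of any atomless law is nondegenerate. The natural measure on a self-similar Cantor set of dimension $s\in(0,1)$ thus gives a transition at $R=T^{1/s}$.

Less homogeneous laws on the same curve give many other diagrams. Call $g:(0,\infty)\to[0,1]$ *admissible* if

* $g(\alpha)$ is nondecreasing and $g(\alpha)/\alpha$ is nonincreasing, and
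* for some $\kappa\in[0,1]$, we have $g(\alpha)=\kappa\alpha$ whenever $\alpha\le1/(2-\kappa)$.

**Theorem 8** *For every $d\ge3$ and every admissible $g$, there is a nondegenerate law $\mu$ on the curve $\gamma$ such that*
$$\beta_\mu(\alpha)=\frac d2+\frac{d-2}2\,g(\alpha)\qquad\text{for all }\alpha>0.$$

For instance, $g(\alpha)=\min\{2\alpha/3,1/2\}$ gives a transition at $R=T^{3/4}$. Its coefficient stays below $d-1$ at every polynomial radius, although the splittable sequences force $r^\infty\ge(d-1)\log T-O(1)$. Alternating intervals on which $g$ is constant with intervals on which $g(\alpha)/\alpha$ is constant gives infinitely many plateaus. A smooth, concave, nondecreasing $g\le1$ that equals $\alpha/2$ on $(0,1]$ gives a diagram with no corner. We do not claim that every phase diagram comes from an admissible $g$.

## 3. Analysis

It remains to prove Lemma 4, Theorem 6 and Theorem 8.

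### 3.1. Proof of Lemma 4

We randomly assign each label sequence to at most one basis, and then bound the likelihood that each basis collects.

*A random tiling.* Let $a_1,\dots,a_T$ be i.i.d. with distribution function $p$, and consider the convex function
$$A(w)=\sum_t\max\{\langle w,x_t\rangle-a_t,\,0\}.$$
Let $B\subset[T]$ index a basis of $\mathbb R^d$, with dual basis $(f_i)_{i\in B}$. Put

$$w_B=\sum_{i\in B}a_if_i,\qquad Y'_t=\mathbf 1\{a_t<\langle w_B,x_t\rangle\},\qquad \Pi_B=\sum_{t\notin B}Y'_tx_t+\sum_{i\in B}(0,1)\,x_i.$$

Since $\langle w_B,x_i\rangle=a_i$ for $i\in B$, every point of the open parallelepiped $\Pi_B$ is a subgradient of $A$ at $w_B$.

If $\Pi_B$ meets $\Pi_{B'}$, then $\langle\xi,w_B-w_{B'}\rangle=A(w_B)-A(w_{B'})$ for an open set of vectors $\xi$, and so $w_B=w_{B'}$. For $B\ne B'$ this forces $a_t=\langle w_B,x_t\rangle$ for some $t\notin B$, which has probability zero. Thus the tiles $\Pi_B$ are almost surely disjoint.

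To break ties, fix a vector $\zeta$ that is orthogonal to no dual vector of any basis. Assign $y$ to $B$ if $\sum_ty_tx_t+\epsilon\zeta\in\Pi_B$ for all small $\epsilon>0$. No $y$ is assigned twice, so

$$S^R(x^T)\ge\sum_B\mathbf E\Big[\mathbf 1\{\|w_B\|\le R\}\sum_{y\text{ assigned to }B}P_{w_B}(y)\Big].\tag{4}$$

*The share of one basis.* Condition on $(a_i)_{i\in B}$. Draw $Y$ from $P_{w_B}$, independently of the other thresholds. For $i\in B$, set
$$U_i=\sum_{t\notin B}Y_t\langle f_i,x_t\rangle,\qquad U'_i=\sum_{t\notin B}Y'_t\langle f_i,x_t\rangle.$$
The vectors $U$ and $U'$ are i.i.d. The sequence $Y$ is assigned to $B$ exactly when
$$Y_i+U_i-U'_i+\epsilon\langle f_i,\zeta\rangle\in(0,1)$$
for all $i\in B$ and all small $\epsilon>0$. If $\|U-U'\|_\infty<1$, then one choice of $(Y_i)_{i\in B}$ achieves this. That choice has probability at least $\prod_{i\in B}p(-|a_i|)$.

By Chebyshev's inequality, with probability at least $1/2$ the vector $U$ lies in a fixed box with sides $2\sqrt{2d\operatorname{Var}U_i}$. Cover this box by $n\le C\prod_i(1+\operatorname{Var}U_i)^{1/2}$ disjoint half-open unit cubes. By Cauchy–Schwarz, $U$ and $U'$ fall in the same cube with probability at least $1/(4n)$. Therefore

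$$\mathbf P\big(Y\text{ is assigned to }B\,\big|\,(a_i)_{i\in B}\big)\ge c\prod_{i\in B}\frac{p(-|a_i|)}{\sqrt{1+\operatorname{Var}U_i}}.\tag{5}$$

*Bounding the variances.* Now let $B=J\cup\{j\}$ be as in the lemma. The vector $f_j$ is normal to $V_J$ and has norm $1/\delta_J(j)$. Hence
$$\rho_t:=|\langle f_j,x_t\rangle|=\delta_J(t)/\delta_J(j).$$
Let $(f'_i)_{i\in J}$ be the dual basis of $(x_i)_{i\in J}$ inside $V_J$. Then $\|f'_i\|\le K$ and $f_i=f'_i-\langle f'_i,x_j\rangle f_j$. It follows that $|\langle f_i,x_t\rangle|\le K(1+\rho_t)$ for all $i\in B$.

We restrict to the event that $1\le a_j\le2$ and $|a_i|\le1/(2dK)$ for all $i\in J$. It has probability at least $c_K$. On this event $w_B=v+\lambda f_j$, where $v=\sum_{i\in J}a_if'_i$ has norm at most $1/2$ and $\lambda=a_j-\langle v,x_j\rangle\in[1/2,5/2]$. Consequently
$$\|w_B\|\le3/\delta_J(j)\le R,\qquad|\langle w_B,x_t\rangle|\ge(\rho_t-1)/2.$$

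Since $\langle f_i,x_t\rangle=0$ for $x_t\in V_{B\setminus i}$, we get

$$\operatorname{Var}U_i=\sum_{t\notin B}p'(\langle w_B,x_t\rangle)\langle f_i,x_t\rangle^2\le K^2\sum_{t:\,x_t\notin V_{B\setminus i}}e^{(1-\rho_t)/2}(1+\rho_t)^2\le C_KM_i(J,j).$$

The term $t=i$ shows that $M_i(J,j)\ge e^{-1/4}$, so also $1+\operatorname{Var}U_i\le C_KM_i(J,j)$. We insert this into (5) and then (4). Each $B$ arises from at most $d$ pairs $(J,j)$, and the lemma follows. ■

### 3.2. Proof of Upper Bound

Let $Q=[-2R,2R]^d$. For an affine subspace $F$, write $P_F(y)=\max_{w\in F\cap Q}P_w(y)$, with value $0$ if $F$ misses $Q$. Define
$$\Sigma_k=\sup_{\dim F\le k}\ \sum_yP_F(y).$$
Since $\Sigma_0=1$, Theorem 6 follows from the next two lemmas.

**Lemma 9** $S^R(x^T)\le CL^5\,T\,\Sigma_{d-2}$.

**Proof** Fix $y$, and let $w$ maximize $P_w(y)$ over $\|w\|\le R$. Write $z_t=\langle w,x_t\rangle$, and call $t$ *active* if $|z_t|\le L$.

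If no index is active, shrink $w$ toward the origin until one is. Each factor of the likelihood either increases or remains at least $p(L)\ge1-T^{-4}$. At the cost of a factor $2$, we may therefore assume that there are $m\ge1$ active indices. Put $\epsilon=1/(L\sqrt m)\le1/4$.

Fix an active $t$. If $\|w\|\ge2L$, let $u=w$. Otherwise let $u$ be a unit vector orthogonal to $x_t$. In both cases $u^\perp=u-\langle u,x_t\rangle x_t$ has norm at least $(1+\|w\|)/(3L)$. Consider the parallelogram
$$W_t=\{w+\lambda x_t+\lambda'u:\ |\lambda|,|\lambda'|\le\epsilon\}\subset Q.$$

For $v\in W_t$ and any $j$, we have $|\langle v-w,x_j\rangle|\le\epsilon(2+|z_j|)$. This is at most $2/\sqrt m$ if $j$ is active, and at most $|z_j|/2$ otherwise. Hence $\log P_v(y)$ differs from its linearization at $w$ by at most
$$m\cdot\frac4m+\sum_{j\text{ inactive}}z_j^2e^{-|z_j|/2}\le4+CTe^{-L/4}\le C.$$
The linear term is nonnegative on at least half of $W_t$. On that half, $P_v(y)\ge cP_w(y)$.

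Choose a coordinate $i$ with $|u^\perp_i|\ge\|u^\perp\|/\sqrt d$. Then $x_t$ is not parallel to the $i$-th axis, so the subspaces
$$F_{t,i}(a,b)=\{v:\langle v,x_t\rangle=a,\ v_i=b\}$$
have dimension $d-2$. Give the rectangle $|a|\le2L$, $|b|\le2R$ the measure $da\,db/(1+|b|)$, whose total mass is $O(L^2)$.

The map $v\mapsto(\langle v,x_t\rangle,v_i)$ sends $W_t$ into this rectangle. Its Jacobian with respect to $(\lambda,\lambda')$ is $|u_i^\perp|$, and $1+|v_i|\le2(1+\|w\|)$ on $W_t$. The image of the good half therefore has measure at least $c\epsilon^2/L=c/(mL^3)$. Summing over the $m$ active indices gives

$$P_w(y)\le CL^3\sum_{(t,i)}\iint P_{F_{t,i}(a,b)}(y)\,\frac{da\,db}{1+|b|}.$$

Here we have extended the sum to all pairs $(t,i)$ with $x_t$ not parallel to the $i$-th axis. This family does not depend on $y$, and summing over $y$ proves the lemma. ■

**Lemma 10** *For $k\ge1$, we have $\Sigma_k\le CL\min\{\Lambda_R,\sqrt{TR}\}\,\Sigma_{k-1}$.*

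**Proof** We average over hyperplanes, as in Crofton's formula. For $v,v'\in Q$, put $v_\tau=(1-\tau)v+\tau v'$ and

$$D(v,v')=\sum_t\langle v-v',x_t\rangle^2\int_0^1p'(\langle v_\tau,x_t\rangle)\,d\tau.$$

For every $y$, this is the total decrease of the derivative of $\tau\mapsto\log P_{v_\tau}(y)$ on $[0,1]$.

Let $\omega$ be a measure on affine hyperplanes, with finite total mass $|\omega|$. Let $\ell(v,v')$ be the measure of the hyperplanes that strictly separate $v$ from $v'$. Suppose that $\ell$ is continuous and that, for $v,v'\in Q$,

$$\ell(v,v')\le1\quad\Longrightarrow\quad D(v,v')\le C.\tag{6}$$

We claim that $\Sigma_k\le e^C(2d+|\omega|)\Sigma_{k-1}$.

Take $F$ of dimension $k$ meeting $Q$, a sequence $y$, and a maximizer $w\in F\cap Q$. A line in $F$ through $w$ meets $Q$ in a segment. Each endpoint lies on a facet hyperplane of $Q$ that does not contain $F$. If $w$ is not an endpoint, the derivative along the line vanishes at $w$. In that case $P_v(y)\ge e^{-D(w,v)}P_w(y)$ along the segment.

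Move from $w$ until either $\ell(w,v)=1$ or an endpoint is reached, without moving at all if $w$ is an endpoint. By (6), in every case

$$e^{-C}P_F(y)\le\sum_{\text{facet hyperplanes }h\not\supset F}P_{F\cap h}(y)+\int_{h\not\supset F}P_{F\cap h}(y)\,d\omega(h).$$

Summing over $y$ proves the claim. We now give two measures that satisfy (6).

*First measure.* For each $t$, give the hyperplanes $\{\langle v,x_t\rangle=a\}$ the measure $\sqrt{R/T}\,p'(a)\,da$. For each coordinate $i$, give the hyperplanes $\{v_i=a\}$ with $|a|\le2R$ the measure $\sqrt{T/R}\,da$. Then $|\omega|=(1+4d)\sqrt{TR}$. With $G=\sum_t|p(\langle v,x_t\rangle)-p(\langle v',x_t\rangle)|$, we have
$$\ell(v,v')=\sqrt{R/T}\,G+\sqrt{T/R}\,\|v-v'\|_1,\qquad D(v,v')\le G\,\|v-v'\|_1\le\ell(v,v')^2.$$

*Second measure.* Take a partition attaining $\Lambda_R$, and choose a feature $x_I$ in each group $I$. Give the hyperplanes $\{\langle v,x_I\rangle=a\}$ with $|a|\le L+1$ the measure $\sqrt{|I|}\,da$. Give the hyperplanes $\{v_i=a\}$ with $|a|\le2R$ the measure $(\sqrt T/R)\,da$. Since $\Lambda_R\ge\sqrt T$, we have $|\omega|=O(L\Lambda_R)$.

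For $t\in I$ and $v\in Q$, we have $|\langle v,x_t-x_I\rangle|\le2\sqrt d$. So replacing $x_t$ by $x_I$ changes $p'(\langle v,x_t\rangle)$ by a bounded factor. Writing $b_I=\langle v,x_I\rangle$ and $b_I'=\langle v',x_I\rangle$, we obtain

$$D(v,v')\le C\sum_I|I|\,|p(b_I)-p(b'_I)|\,|b_I-b'_I|+\frac{CT}{R^2}\|v-v'\|^2.$$

Suppose $\ell(v,v')\le1$. Then the last term is at most $C$. If the interval between $b_I$ and $b'_I$ meets $(-L,L)$, it must lie in $[-L-1,L+1]$. Such groups contribute at most $(\sum_I\sqrt{|I|}\,|b_I-b'_I|)^2\le1$ to the sum, where only these groups are counted. The remaining groups contribute at most $Te^{-L}\cdot4\sqrt d\,R\le C$. This proves (6) for the second measure. ■

### 3.3. Construction of Prescribed Phase Diagrams

We prove Theorem 8. The law has two heavy atoms and many light atoms at every scale. We then blur it slightly to make it nondegenerate.

#### 3.3.1. The Law

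An admissible $g$ is continuous, by its two monotonicity properties. Enumerate the rationals in $[1/(2-\kappa),\infty)$ as $\alpha_1,\alpha_2,\dots$, and put

$$g_q(\alpha)=g(\alpha_q)\min\{\alpha/\alpha_q,1\},\qquad\eta_q=\frac{1+g(\alpha_q)}{2\alpha_q}.$$

The monotonicity properties give $g_q\le g$. Continuity and the initial linear piece then give $g=\sup_qg_q$. We have $\eta_q\le1/\alpha_q$ because $g\le1$. We also have $\eta_q\le1$, because $1/\alpha_q\le2-\kappa$ and $g(\alpha_q)/\alpha_q\le\kappa$. Finally,

$$\eta_qb+\tfrac12(1-b/\alpha_q)=\tfrac12(1+g_q(b))\qquad\text{for }0<b\le\alpha_q.\tag{7}$$

Let $E_{q,k}$ be the set of numbers $\sum_{i=1}^k\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$, where $\epsilon_i=0$ unless $\lfloor\eta_qi\rfloor>\lfloor\eta_q(i-1)\rfloor$. It has $2^{\lfloor\eta_qk\rfloor}$ points, at mutual distances at least $2^{-k}$. For $n\le k$, it is covered by $2^{\lfloor\eta_qn\rfloor}$ intervals of length $2^{-n}$.

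Let $\nu_{q,k}$ be the measure on the line with

* two *heavy* atoms of mass $1$, at $0$ and $2^{-k}$, and
* a *light* atom of mass $2^{-k/\alpha_q}$ at each point of the $d-2$ *blocks* $2i+E_{q,k}$, $1\le i\le d-2$.

Its total mass lies in $[2,d]$. Let $\nu$ be the probability measure proportional to $\sum_{q,k\ge1}2^{-q}k^{-4}\nu_{q,k}$.

For the blur, let $\xi=\sum_{l\ge0}\epsilon_l2^{-2^l}$ with independent fair bits $\epsilon_l$. This variable is atomless. By fixing its first $\log_2\log_2(1/\delta)+O(1)$ bits, we see that for $\delta\le1/2$:

* its range is covered by $O(\log(1/\delta))$ intervals of length $\delta$, and
* $\mathbf P(\xi\le\delta)\ge c/\log(1/\delta)$.

We define $\mu$ as the law of $\gamma(\tau+\xi)$, where $\tau\sim\nu$ is independent of $\xi$. It is nondegenerate because $\tau+\xi$ is atomless. Fix $\alpha>0$ and let $R=T^\alpha$.

#### 3.3.2. Upper Bound

Partition $[0,2d]$ into dyadic intervals of length $2^{-n}$. Choose $2^n\asymp R$ so that their images under $\gamma$ have diameter at most $1/R$.

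Put $\phi(z)=\min\{z,\sqrt z\}$. If an interval has probability $\pi$, the square root of the number of features in it has mean at most $\phi(T\pi)$. The function $\phi$ is subadditive, and $\phi(\lambda z)\le\sqrt\lambda\,\phi(z)$ for $\lambda\le1$. The mixture weights have summable square roots. It therefore suffices to bound the sum of $\phi(T\pi)$ over the intervals for each blurred $\nu_{q,k}$, uniformly in $q$ and $k$.

A measure of mass $M$ that meets $N$ intervals contributes at most $\min\{TM,\sqrt{TMN}\}$. The blurred heavy atoms thus contribute $O(\sqrt{TL})$.

For the light atoms, put $l=\min\{k,n\}$. Then $N=O(L2^{\eta_ql})$ and $M\le d\,2^{(\eta_q-1/\alpha_q)l}$. Writing $2^l=T^b$, their contribution is at most
$$CL\,T^{\eta_qb}\,\phi(T^{1-b/\alpha_q}).$$
For $b\le\alpha_q$, the exponent of $T$ is given by (7). For $b\ge\alpha_q$, it is nonincreasing in $b$. So it is always at most $(1+g(b))/2$.

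Since $b\le n/\log_2T=\alpha+o(1)$, we conclude that $\mathbf E[\Lambda_R]\le T^{(1+g(\alpha))/2+o(1)}$. Theorem 6 and Jensen's inequality give
$$\mathbf E[r^R(x^T)]\le\Big(\frac d2+\frac{d-2}2g(\alpha)+o(1)\Big)\log T.$$

#### 3.3.3. Lower Bound

Fix $q$ and $0<b<\min\{\alpha,\alpha_q\}$, and let $k=\lfloor b\log_2T\rfloor$. Consider only the features drawn from the component $\nu_{q,k}$ with $\xi\le c/(TR)$. For small enough $c$, each lies within $1/(TR)$ of the image of its atom.

The expected number of these features is $T^{1-b/\alpha_q-o(1)}$ at each light atom and $T^{1-o(1)}$ at each heavy atom. Let $m\le m'$ be half of these two expectations, rounded down. By Chernoff's inequality and a union bound, with probability tending to one every light atom receives at least $m$ features and both heavy atoms receive at least $m'$.

Keep exactly these numbers of features and delete the rest. Then move each kept feature to the image of its atom. For $\|w\|\le R$, the move changes every log-likelihood by at most $1$.

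We apply Lemma 4 to the resulting design. Let $J$ consist of one feature at the heavy atom $0$ and one from each block, say at $\tau_1,\dots,\tau_{d-2}$. Let $j$ be a feature at $2^{-k}$. There are $(m')^2(m|E_{q,k}|)^{d-2}$ such pairs $(J,j)$. The parameters of the features in $J$ are at least $1$ apart, so by compactness $J$ is $K$-regular with $K$ depending only on $d$.

The coefficient vector of the polynomial $\tau\prod_i(\tau-\tau_i)$ is normal to $V_J$. Hence
$$\operatorname{dist}(\gamma(\tau),V_J)\asymp\tau\prod_{i=1}^{d-2}|\tau-\tau_i|.$$
In particular $\delta_J(j)\asymp2^{-k}$, which exceeds $3/R$ for large $T$ because $b<\alpha$.

A feature $t$ with parameter $\tau$ in block $i$ has $\delta_J(t)/\delta_J(j)\asymp2^k|\tau-\tau_i|$. The atoms are $2^{-k}$-separated, so all light features together contribute $O(m)$ to each of the sums $M_i(J,j)$.

Every heavy feature is a copy of one of the two heavy members of $B=J\cup\{j\}$. So it lies in $V_{B\setminus i}$ whenever $i$ is a light member. We obtain $M_i=O(m)$ for the $d-2$ light members of $B$, and $M_i=O(m')$ for the two heavy ones. By Lemma 4 and (7), with probability tending to one,

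$$S^R(x^T)\ge c\,m'\big(\sqrt m\,|E_{q,k}|\big)^{d-2}=T^{\frac d2+\frac{d-2}2g_q(b)-o(1)}.$$

Since $r^R\ge0$, the corresponding bound holds for the mean regret. Letting $b\uparrow\min\{\alpha,\alpha_q\}$ and taking the supremum over $q$ completes the proof of Theorem 8. ■

## Appendix A. Thin Hyperplanes

A measure is *$s$-Frostman* if there is a constant $C$ such that every ball of radius $\delta$ has mass at most $C\delta^s$. The *lower local dimension* of $\mu$ at $x$ is $\liminf_{\delta\to0}\log\mu(B(x,\delta))/\log\delta$. We use three standard facts (Falconer, 1997, Chapter 10; Mattila, 1995, Chapters 8 and 9).

1. A measure vanishes on all Borel sets of dimension less than $s$ if and only if its lower local dimension is at least $s$ almost everywhere. In that case, for each $s'<s$, it is carried by countably many compact sets on each of which it is $s'$-Frostman.
2. The essential supremum of the lower local dimension is $\dim\mu$. So if $\dim\mu>s$, the restriction of $\mu$ to some set of positive measure has the property in item 1.
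3. For $s\le1$, the property in item 1 is preserved by almost every orthogonal projection onto a plane.

We also use the following thin tubes theorem.

**Theorem 11 (Orponen et al., 2024, Section 2)** *Let $0<\sigma<s\le1$ and $\varepsilon>0$. Let $\mu_1,\mu_2$ be $s$-Frostman probability measures in the plane that have disjoint compact supports and vanish on all lines. Then there are a constant $C'$ and a Borel set $G\subset\operatorname{supp}\mu_1\times\operatorname{supp}\mu_2$, with $(\mu_1\times\mu_2)(G)\ge1-\varepsilon$, such that*
$$\mu_2\{z:(x,z)\in G,\ \operatorname{dist}(z,\ell)\le\delta\}\le C'\delta^\sigma$$
*for all $x$, all lines $\ell$ through $x$, and all $\delta>0$.*

Their hypothesis is that all sufficiently narrow tubes have small mass. By compactness, this holds for measures that vanish on lines.

**Proof of Lemma 3** We regard $\mu$ as a law on projective space. As in Bright et al. (2025), we project from one point at a time. For a point $x$ of $\mathbb P(\mathbb R^n)$, let $\pi_x$ be the projection to $\mathbb P(\mathbb R^n/x)$.

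We claim that *if $n\ge3$ and $\mu$ is $s$-spread on $\mathbb P(\mathbb R^n)$, then $\pi_x\mu$ is $s$-spread for $\mu$-almost every $x$.* Preimages of hyperplanes are hyperplanes, so only the dimension condition needs proof. We work in an affine chart, whose complement is a null set.

First let $n=3$, and fix $0<\sigma'<s'<s$. By item 1 and the absence of atoms, almost all pairs are covered by countably many products of two disjoint compact sets on which $\mu$ is $s'$-Frostman. Apply Theorem 11 to each product of positive measure, with $\varepsilon=1/2,1/3,\dots$. This gives countably many sets $G$ that cover almost all pairs.

By Fubini's theorem, for almost every $x$ the sections $G_x$ cover almost every point. Each section is bounded, so its intersection with a sector of angle $\delta$ at $x$ lies in a tube of width $O(\delta)$. Hence $\pi_x(\mu|_{G_x})$ is $\sigma'$-Frostman, and $\pi_x\mu$ vanishes on sets of dimension less than $\sigma'$. Letting $\sigma'\uparrow s$ along a sequence proves the claim for $n=3$.

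Now let $n>3$. By item 3, some projection of the chart onto a plane maps $\mu$ to an $s$-spread law $\mu'$. This projection comes from a linear surjection $\Phi:\mathbb R^n\to\mathbb R^3$, which induces a surjection $\mathbb R^n/x\to\mathbb R^3/\Phi x$. The associated projective map sends $\pi_x\mu$ to $\pi_{\Phi x}\mu'$. It is locally Lipschitz outside a proper subspace, which is $\pi_x\mu$-null. If $\pi_x\mu$ charged a set of dimension less than $s$, then so would $\pi_{\Phi x}\mu'$. The case $n=3$ excludes this for almost every $x$, and the claim follows.

Apply the claim $d-2$ times. For almost every $(x_1,\dots,x_{d-2})$, the image of $\mu$ in the pencil of hyperplanes through these points is $s$-spread. By item 1, its lower local dimension at the image of almost every $x_{d-1}$ is at least $s$.

Put $J=\{1,\dots,d-1\}$ and fix $\sigma<s'<s$. By symmetry, almost surely
$$\mu\{x:\theta_{J,i}(x)\le\delta\}\le\delta^{s'}$$
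for all $i\in J$ and all small $\delta$. Also, $J$ is almost surely $K$-regular for some finite $K$. Lemma 2 then gives
$$\mu\{x:\operatorname{dist}(x,V_J)\le\delta\}\le d\,(2dK\delta)^{s'}\le\delta^\sigma$$
for all sufficiently small $\delta$. ■
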